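# HOW MUCH CAN NEIGHBORS HURT? THE WORST-CASE SPECTRUM OF COLUMN NYSTRÖM PLUS VECCHIA PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding nonzeros to a Vecchia approximation never increases its Kullback–Leibler (KL) divergence, yet it can produce a worse preconditioner. This paper determines how much worse. Suppose a column Nyström residual has condition number at most $\kappa$, and set $\gamma=(\kappa+1)^2/(4\kappa)$. With $s$ neighbors per column, the largest preconditioned eigenvalue is at most $(2+\pi\sqrt s)\,\kappa\gamma^s$, whatever the matrix size, pivots, and sparsity pattern. It can approach $\kappa\gamma^s$ even when the pivots, ordering, and pattern globally minimize the KL divergence. The preconditioned condition number is at most $49\kappa^2$ when $s(\gamma-1)\le 1/4$. When $(s-1)(\gamma-1)>1$, it is unbounded even for KL-optimal approximations.

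**Key words.** Vecchia approximation, Nyström approximation, factorized sparse approximate inverse, Kantorovich inequality, conjugate gradient

**AMS subject classifications.** 65F08, 65F35, 15A42

## 1. Motivation.

This paper studies one question: how much damage can a sparse Vecchia correction do to a preconditioner?

Kaminetz [9] considered a column Nyström approximation with $r$ pivots, followed by a Vecchia approximation of the residual with $s$ neighbors per column. That thesis shows that this "column Nyström plus Vecchia" (CNV) approximation is a single Vecchia approximation, so additional neighbors can only reduce the KL divergence. However, in some experiments of [9, subsection 5.2], the condition number and the number of preconditioned conjugate gradient (PCG) iterations first rise with $s$. Kaminetz traces the rise mainly to the largest eigenvalue and leaves it unexplained.

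KL optimality says little about this effect. The divergence is a sum over all $n$ eigenvalues, so a fixed error per column leaves room for an outlier of size proportional to $n$. Sparsity gives no obvious protection either, since one index can be a neighbor of every other.

We find that the worst case is governed by the Kantorovich constant
$$\gamma=\frac{(\kappa+1)^2}{4\kappa}=1+\tau^2,\qquad\text{where}\quad \tau=\frac{\kappa-1}{2\sqrt\kappa}$$
and $\kappa$ bounds the condition number of the Nyström residual. There are four contributions:

1. The largest preconditioned eigenvalue is at most $(2+\pi\sqrt s)\,\kappa\gamma^s$. The bound does not depend on $n$ or $r$.
2. The largest eigenvalue can approach $\kappa\gamma^s$, so the exponential rate is exact. This happens for the *best* approximation in KL divergence over all pivots, orderings, and patterns.
3. The worst-case condition number changes from finite to infinite when $s$ is of order $\tau^{-2}$. Beyond that point, the best approximation can stall PCG for any prescribed number of steps.
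4. For Matérn kernels with farthest point sampling, passing from zero to $O(\log n)$ nearest neighbors can raise the largest eigenvalue from nearly $1$ to $n^{1-\varepsilon}$.

Section 2 reviews the approximations and earlier work. Section 3 proves the upper bounds, section 4 proves the lower bounds, and section 5 treats Matérn kernels.

### 1.1. Notation.

Subscripts select entries, subvectors, and submatrices, and $A^*$ is the conjugate transpose. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_A^2=x^*Ax$. For positive definite $A$, we write $\operatorname{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$ and $A/R=A-A_{:,R}A_{R,R}^{-1}A_{R,:}$. Throughout, $\kappa>1$, and $\gamma,\tau$ are the functions of $\kappa$ defined above.

## 2. Background on factored preconditioners.

This section sets up the approximations in the form that the proofs use.

### 2.1. Vecchia approximation.

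Let $A\in\mathbb C^{n\times n}$ be positive definite. Order the indices, and give each index $i$ a set $N_i$ of later indices, its *neighbors*. There is a unique vector $g_i$ such that
$$(g_i)_i=1,\qquad \operatorname{supp} g_i\subseteq N_i\cup\{i\},\qquad (Ag_i)_{N_i}=0. \tag{2.1}$$
The conditional variance $d_i=g_i^*Ag_i=(A/N_i)_{i,i}$ lies between $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. The *Vecchia factor* [14] is $C=GD^{-1/2}$, where $G$ has columns $g_i$ and $D=\operatorname{diag}(d_i)$. It is also called the factorized sparse approximate inverse [12].

The preconditioned matrix $C^*AC$ has unit diagonal, so
$$2D_{\rm KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,(CC^*)^{-1})\big)=-\log\det A-2\log\det C. \tag{2.2}$$
Also, $\lambda_{\max}(C^*AC)=\|C^*A^{1/2}\|^2$, which gives
$$\lambda_{\max}(C^*AC)\ge \frac{\|C^*b\|^2}{b^*A^{-1}b}\qquad\text{for every } b\ne0. \tag{2.3}$$

### 2.2. Column Nyström plus Vecchia.

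The CNV construction is due to Zhao et al. [15]. Let the last $r$ indices form the pivot set $R$, and let $U$ contain the rest. Let $F$ be a Vecchia factor of the residual $B=(A/R)_{U,U}$, and let $F_RF_R^*=A_{R,R}^{-1}$ be a Cholesky factorization. The CNV factor and its preconditioned matrix are
$$C=\begin{bmatrix}F&0\\-A_{R,R}^{-1}A_{R,U}F&F_R\end{bmatrix},\qquad C^*AC=\begin{bmatrix}F^*BF&0\\0&I\end{bmatrix}. \tag{2.4}$$
By [9, Theorem 3.1], $C$ is the Vecchia factor of $A$ in which each index also has all later pivots as neighbors.

We call $C$ an *$(r,s)$-factor* if $F$ uses at most $s$ neighbors per column. We call it *optimal* if it minimizes (2.2) over all orderings, pivot sets, and neighbor sets with these budgets. Equivalently, it maximizes $\det C$.

### 2.3. Earlier spectral results.

The general theory of these factors concerns averages over the spectrum. Kaporin [11] bounds PCG convergence through a trace-to-determinant ratio, and Kaminetz and Webber [10] develop this viewpoint for CNV. Schäfer et al. [13] control the whole spectrum for Green's functions of elliptic operators, by taking enough neighbors to make the total KL divergence small. Brarda et al. [1] replace the usual objective by a spectral one and optimize it numerically.

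The closest worst-case result concerns $s=0$. Jambulapati et al. [8, section 3] show that Jacobi scaling at most squares the best condition number attainable by diagonal scaling, and that this is tight up to a constant. It is also classical that sparse triangular factors can be unstable, both in incomplete LU factorization [2] and in least-squares filter design [3]. Those examples use prescribed patterns.

We know of no earlier bound on $\lambda_{\max}(C^*AC)$ in terms of $\kappa$ and a general $s$ alone, nor of a lower bound that applies to optimal orderings and patterns.

## 3. A bound independent of the dimension.

This section bounds the spectrum for every sparsity pattern.

**THEOREM 3.1 (Upper bound).** *Let $s\ge1$, and let $C$ be an $(r,s)$-factor of $A$ whose Nyström residual satisfies $\operatorname{cond}(B)\le\kappa$. Set $\beta=\sum_{t=1}^s\binom st^{1/2}\tau^t$. Then*
$$\lambda_{\max}(C^*AC)\le\kappa(1+\beta)^2\le(2+\pi\sqrt s)\,\kappa\gamma^s. \tag{3.1}$$
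*If $\beta<1$, then $\lambda_{\min}(C^*AC)\ge(1-\beta)^2/\kappa$. In particular, $s\tau^2\le1/4$ implies $\operatorname{cond}(C^*AC)\le49\kappa^2$.*

*Proof.* The Kantorovich inequality [6, section 7.4] states that $\|x\|^2\|Bx\|^2\le\gamma\,(x^*Bx)^2$. If $Bx$ vanishes on an index set $T$, then $x^*Bx\le\|x_{T^c}\|\,\|Bx\|$, and hence $\|x\|^2\le\gamma\|x_{T^c}\|^2$. In other words,
$$(Bx)_T=0\quad\Longrightarrow\quad\|x_T\|\le\tau\|x_{T^c}\|. \tag{3.2}$$

Write $F=GD^{-1/2}$ as in subsection 2.1. We claim that
$$\|G-I\|\le\beta. \tag{3.3}$$
Fix a unit vector $a$. For each index set $T$, collect the columns whose neighbors include $T$:
$$x^{(T)}=\sum_{i:\;T\subseteq N_i}a_ig_i .$$
By (2.1), $Bx^{(T)}$ vanishes on $T$, so (3.2) applies to $x^{(T)}$. Moreover, $(g_i)_p$ vanishes unless $p=i$ or $p\in N_i$. Therefore
$$x^{(T)}_p=a_p\,\mathbb 1\{T\subseteq N_p\}+x^{(T\cup\{p\})}_p\qquad\text{for } p\notin T. \tag{3.4}$$

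Define $u_t\ge0$ by
$$u_t^2=\sum_{|T|=t}\ \sum_{p\notin T}\big|x^{(T)}_p\big|^2 .$$
We sum the squares of each term in (3.4) over the same pairs $(T,p)$. The first term on the right gives $\sum_p|a_p|^2\binom{|N_p|}{t}\le\binom st$. With $T'=T\cup\{p\}$, the second gives
$$\sum_{|T'|=t+1}\ \sum_{p\in T'}\big|x^{(T')}_p\big|^2\le\tau^2u_{t+1}^2$$
by (3.2). The triangle inequality now yields
$$u_t\le\binom st^{1/2}+\tau u_{t+1}.$$
Since $u_{s+1}=0$, we obtain $\tau u_1\le\beta$. Taking $T=\emptyset$ in (3.4) shows that $(Ga-a)_p=x_p^{(\{p\})}$. Thus $\|Ga-a\|\le\tau u_1$, which proves (3.3).

The singular values of $G$ therefore lie in $[1-\beta,1+\beta]$. The entries of $D$ lie between the extreme eigenvalues of $B$. Applying these facts to $F^*BF=D^{-1/2}G^*BGD^{-1/2}$ and using (2.4) gives both eigenvalue bounds in terms of $\beta$.

For the second inequality in (3.1), observe that $p_t=\binom st\tau^{2t}/\gamma^s$ is a binomial distribution on $\{0,\dots,s\}$. Let $\mu$ be its mean, and recall that its variance is at most $s/4$. With $w_t=1+4(t-\mu)^2/s$, the Cauchy–Schwarz inequality gives
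$$\frac{(1+\beta)^2}{\gamma^s}=\Big(\sum_t\sqrt{p_t}\Big)^2\le\sum_tp_tw_t\cdot\sum_t\frac1{w_t}\le2\Big(1+\frac{\pi\sqrt s}2\Big).$$
Here we bounded the sum of a unimodal function by its maximum plus its integral.

Last, if $s\tau^2\le1/4$, then $\beta\le\sum_{t\ge1}2^{-t}/\sqrt{t!}<3/4$, so $(1+\beta)^2/(1-\beta)^2<49$. ∎

The hypothesis holds whenever $\operatorname{cond}(A)\le\kappa$, because $B^{-1}$ is a principal submatrix of $A^{-1}$. Also, rescaling $B$ symmetrically by a positive diagonal matrix leaves $F^*BF$ unchanged. We may therefore take $\kappa$ to be the preconditioned condition number with the same pivots and *no* neighbors. In this form, Theorem 3.1 bounds the harm caused by increasing $s$ from zero.

Pivots do not appear in the exponent, even though they are neighbors in the sense of [9]. This property is special to pivots: one cannot instead measure $\kappa$ after a sparse Vecchia step. For example, take standard Gaussians $z,u_1,v_1,\dots,u_m,v_m$ that are independent except for $\operatorname{Corr}(u_k,v_k)=\varepsilon$. Let $A$ be the covariance of the variables $u_k$, $z+v_k$, and $z$. Giving each $z+v_k$ the neighbor $z$ produces the eigenvalues $1$ and $1\pm\varepsilon$. If each $u_k$ also receives the neighbor $z+v_k$, its residual $u_k-\varepsilon(z+v_k)/2$ has covariance $-\varepsilon/2$ with $z$. The largest eigenvalue then jumps to at least $m\varepsilon^2/4$, by (2.3) with $b=A_{:,z}$.

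Finally, the proof of (3.3) does not use triangularity, so each $N_i\not\ni i$ can be chosen freely. For $y\sim\mathcal N(0,B)$, we have $\operatorname{Cov}(y_i,y_j\mid y_{N_i})=(G^*Be_j)_i$, and all conditional variances are at least $\lambda_{\min}(B)$. Hence, for each $j$,
$$\sum_{i\ne j}\ \max_{|N|\le s,\ i,j\notin N}\big|\operatorname{Corr}(y_i,y_j\mid y_N)\big|^2\le\kappa^2(1+\beta)^2 .$$
These squared correlations are the scores in greedy conditional selection [7]. The number of candidates that can ever exceed a fixed positive score is thus bounded independently of $n$.

## 4. Lower bounds for optimal approximations.

One might hope that exponential growth requires a poorly chosen pattern. This section shows that it occurs for optimal factors. We first reduce the problem to one about small triangular matrices, and then give two examples.

### 4.1. Lifting a template to a tree.

**DEFINITION 4.1.** *An $(s,\kappa)$-template consists of a unit upper triangular matrix $H\in\mathbb R^{\ell\times\ell}$ and a matrix $D=\operatorname{diag}(d_k)$ with $1\le d_k\le\kappa$. Each column of $H^{-1}$ must have at most $s$ off-diagonal nonzeros, and*
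$$d_k^2\sum_{t>k}H_{k,t}^2\le(\kappa-d_k)(d_k-1)\qquad\text{for each } k. \tag{4.1}$$
*The spectrum of the template is the set of eigenvalues of $\kappa(H^*DH)^{-1}$.*

For $d_k=2\kappa/(\kappa+1)$, condition (4.1) says that the off-diagonal part of row $k$ has norm at most $\tau$. The rows are constrained separately, so $H$ itself can be badly conditioned.

**THEOREM 4.2 (Lifting).** *Fix an $(s,\kappa)$-template, an integer $r\ge0$, and $\varepsilon>0$. There is a real positive definite matrix $A$ with $\operatorname{cond}(A)\le\kappa+\varepsilon$ and the following property. For every optimal $(r,s)$-factor $C$ of $A$, each point in the spectrum of the template lies within $\varepsilon$ of an eigenvalue of $C^*AC$.*

*Proof.* We build a matrix $\tilde A$ with an exactly sparse inverse Cholesky factor, and a well-conditioned matrix $A$ that sparse factors can barely distinguish from $\tilde A$. We take $r=0$ until Step 7. The construction has an integer parameter $M\to\infty$, and implied constants depend only on $s$, $\kappa$, and the template.

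*Step 1: The tree.* Set $n_0=1$ and $n_{k+1}=Mn_k^2$. Consider the rooted tree with levels $0,\dots,\ell$ in which each vertex on level $k<\ell$ has $n_{k+1}/n_k$ children. Our $n\times n$ matrices are indexed by the vertices other than the root.

Write $|v|$ for the level of $v$, and $u\wedge v$ for the deepest common ancestor of $u$ and $v$. A vertex counts as its own ancestor. Two vertices are *comparable* if one is an ancestor of the other. Define
$$\omega(u,v)=\frac{n_{|u\wedge v|}}{\sqrt{n_{|u|}n_{|v|}}}.$$
If each edge between levels $k$ and $k+1$ has weight $(n_k/n_{k+1})^{1/2}$, then $\omega(u,v)$ is the product of the weights on the path from $u$ to $v$. In particular,
$$\omega(u,v)\,\omega(v,i)\le\omega(u,i). \tag{4.2}$$

For an upper triangular $X\in\mathbb R^{\ell\times\ell}$, define its lift by
$$\mathcal L(X)_{u,v}=\begin{cases}X_{|u|,|v|}\,\omega(u,v)&\text{if $u$ is an ancestor of $v$,}\\0&\text{otherwise.}\end{cases}$$
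Weights multiply along descending paths, so $\mathcal L(XY)=\mathcal L(X)\mathcal L(Y)$, and clearly $\mathcal L(I)=I$. The block between levels $k\le t$ is $X_{k,t}$ times a matrix with orthonormal rows, so $\|\mathcal L(X)\|\le\sum_{k,t}|X_{k,t}|$. Let the columns of $Q\in\mathbb R^{n\times\ell}$ be the normalized indicators of the levels. Direct multiplication gives
$$\mathcal L(X)Q=QX,\qquad\mathcal L(X)^*Q=QX^*. \tag{4.3}$$

*Step 2: A matrix with a sparse factor.* Set
$$\tilde A=\mathcal L(H)^*\mathcal L(D)\mathcal L(H),\qquad\tilde C=\mathcal L(H^{-1}D^{-1/2}),$$
so that $\tilde C^*\tilde A\tilde C=I$. For $|u|=t\le t'=|v|$ and $j=|u\wedge v|$, we have
$$\tilde A_{u,v}=\frac1{\sqrt{n_tn_{t'}}}\sum_{k=1}^jn_kd_kH_{k,t}H_{k,t'}. \tag{4.4}$$

*Step 3: A well-conditioned matrix.* For $1\le k\le\ell$, we construct a symmetric $W^{(k)}\in\mathbb R^{\ell\times\ell}$ with spectrum in $[1,\kappa]$ whose $k$th row is $d_kH_{k,:}$. If $H_{k,:}=e_k^*$, take $d_kI$. Otherwise write $H_{k,:}^*=e_k+\rho z$ with a unit vector $z\perp e_k$. Let $W^{(k)}$ act in the basis $(e_k,z)$ as
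$$\begin{bmatrix}d_k&d_k\rho\\d_k\rho&\kappa+1-d_k\end{bmatrix},$$
and as the identity on the orthogonal complement. This block has trace $\kappa+1$, and its determinant is at least $\kappa$ by (4.1). Its eigenvalues therefore lie in $[1,\kappa]$. We also set $W^{(0)}=\kappa I$.

Consider functions on the leaves, with the inner product of the uniform probability measure. Let $\phi_v$ be $\sqrt{n_{|v|}}$ times the indicator of the leaves below $v$. For $x\in\mathbb R^n$, put $f_t=\sum_{|v|=t}x_v\phi_v$, so that $\|x\|^2=\sum_t\|f_t\|^2$. Let $E_k$ average a function over the leaves below each vertex of level $k$, with $E_{-1}=0$. The martingale differences $\Delta_k=E_k-E_{k-1}$ are mutually orthogonal projections that sum to the identity. Define a symmetric matrix $A^\circ$ by
$$x^*A^\circ x=\sum_{k=0}^\ell\ \sum_{t,t'=1}^\ell W^{(k)}_{t,t'}\langle\Delta_kf_t,\Delta_kf_{t'}\rangle .$$
Then $I\preceq A^\circ\preceq\kappa I$. The columns of $Q$ correspond to constant functions, so
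$$A^\circ Q=\kappa Q. \tag{4.5}$$

With $t,t',j$ as in (4.4), we have $\Delta_k\phi_u=0$ for $k>t$. Hence
$$A^\circ_{u,v}=\sum_{k=0}^tW^{(k)}_{t,t'}\langle\Delta_k\phi_u,\phi_v\rangle,\qquad\text{where}\quad\langle E_k\phi_u,\phi_v\rangle=\frac{n_k\,\mathbb 1\{k\le j\}}{\sqrt{n_tn_{t'}}}\quad(0\le k\le t). \tag{4.6}$$
By (4.4) and (4.6), both $\tilde A_{u,v}$ and $A^\circ_{u,v}$ are $O(\omega(u,v))$. If $u$ is an ancestor of $v$, then $j=t$, and both entries equal
$$\omega(u,v)\big(d_tH_{t,t'}+O(1/M)\big).$$
The error terms are the same for all such pairs on levels $t,t'$.

*Step 4: The matrix $A$.* Let $A$ agree with $\tilde A$ on comparable pairs and with $A^\circ$ on all other pairs. Then $A-A^\circ=\mathcal L(Y)+\mathcal L(Y)^*$ for some $Y=O(1/M)$. Consequently,
$$\|A-A^\circ\|=O(1/M), \tag{4.7}$$
and $A$ is positive definite with $\operatorname{cond}(A)\le\kappa+\varepsilon$ for large $M$.

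Order the vertices by decreasing level. Then $\tilde C$ is lower triangular with at most $s$ off-diagonal nonzeros per column, and $\tilde A\tilde C=\tilde C^{-*}$ is upper triangular. By (2.1), $\tilde C$ is a Vecchia factor of $\tilde A$. The support of each column consists of mutually comparable vertices, where $A$ and $\tilde A$ agree. Hence $\tilde C$ is also a $(0,s)$-factor of $A$.

*Step 5: Sparse factors barely distinguish $A$ from $\tilde A$.* We claim that every $(0,s)$-factor $C$ of $A$, in every ordering, satisfies
$$\operatorname{tr}\big(C^*(A-\tilde A)C\big)=O(1/M). \tag{4.8}$$

Fix a column $i$, and set $S=N_i\cup\{i\}$ and $\Omega=\operatorname{diag}(\omega(u,i))_{u\in S}$. By (4.2), the matrix $\Omega^{-1}A_{S,S}\Omega$ has $O(1)$ entries. Its determinant is $\det A_{S,S}\ge2^{-s-1}$ for large $M$. By Cramer's rule, its inverse also has $O(1)$ entries. Since $\omega(i,i)=1$, we obtain
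$$C_{u,i}=\sqrt{(A/N_i)_{i,i}}\;(A_{S,S}^{-1})_{u,i}=O(\omega(u,i)).$$
Column $i$ therefore contributes at most $(s+1)^2$ terms to (4.8). Each is $O(\omega(u,i)\,\omega(v,i)\,\omega(u,v))$ for an incomparable pair $u,v$.

The three paths joining $u,v,i$ cover each edge of their union exactly twice. Let $j=|u\wedge v|$. The union contains a descending path to $i$ from a vertex of level at most $j$, and this path contributes a factor of at most $n_j/n_{|i|}$. Since $u$ and $v$ are incomparable, the union also contains two edges between levels $j$ and $j+1$. At least one lies off the descending path, and it contributes $n_j/n_{j+1}$. Thus
$$\omega(u,i)\,\omega(v,i)\,\omega(u,v)\le\frac{n_j^2}{n_{j+1}n_{|i|}}=\frac1{Mn_{|i|}}.$$
Because $\sum_i1/n_{|i|}=\ell$, the claim (4.8) follows.

*Step 6: The spectrum of an optimal factor.* Let $C$ be optimal, so that $\det C\ge\det\tilde C$. Set $V=\tilde C^{-1}C$. The matrix $V^*V=C^*\tilde AC$ has determinant at least $1$, and its trace is $n+O(1/M)$ by (4.8). Its eigenvalues therefore satisfy
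$$\sum_i(\lambda_i-1-\log\lambda_i)=O(1/M).$$
Every summand is nonnegative, so $\|V^*V-I\|\to0$, uniformly over optimal factors.

Now $C^*AC=V^*(\tilde C^*A\tilde C)V$. By (4.7) and the Courant–Fischer theorem, each eigenvalue of $C^*AC$ is $1+o(1)$ times the corresponding eigenvalue of $\tilde C^*A^\circ\tilde C$. With $X=H^{-1}D^{-1/2}$, equations (4.3) and (4.5) give
$$\tilde C^*A^\circ\tilde C\,Q=Q\,(\kappa X^*X).$$
The matrix $\kappa X^*X$ has the same eigenvalues as $\kappa XX^*=\kappa(H^*DH)^{-1}$. This proves the theorem for $r=0$.

*Step 7: Pivots.* Take the direct sum of $r+1$ copies of $A$. By (2.1), a column of a Vecchia factor is supported in its own block and is unaffected by neighbors in other blocks. Every $(r,s)$-factor is therefore block diagonal, and at least one block contains no pivot. In an optimal factor, that block must be an optimal $(0,s)$-factor of $A$. Otherwise, changing its internal ordering and neighbors would increase the determinant. Step 6 applies to this block. ∎

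### 4.2. Two templates.

**THEOREM 4.3 (Optimal factors can be poor preconditioners).** *Fix $r\ge0$, $s\ge1$, $\kappa>1$, and $\varepsilon>0$.*

1. *There is a real positive definite $A$ with $\operatorname{cond}(A)\le\kappa$ such that every optimal $(r,s)$-factor satisfies*
$$\lambda_{\max}(C^*AC)\ge\kappa\gamma^s-\varepsilon.$$
2. *Suppose $(s-1)\tau^2>1$, and fix $m\ge1$. There is a real positive definite $A$ with $\operatorname{cond}(A)\le\kappa$ such that every optimal $(r,s)$-factor satisfies $\lambda_{\min}(C^*AC)\le\varepsilon$. For each such factor, there is a system $Ax=b$ with $x\ne0$ on which PCG, started from zero, has*
$$\|\hat x^{(m)}-x\|_A\ge(1-\varepsilon)\|x\|_A .$$

*Proof.* Both $\gamma$ and $\tau$ are continuous in $\kappa$, and the hypothesis in part 2 is strict. We may therefore decrease $\kappa$ slightly to absorb the slack in Theorem 4.2.

For part 1, take $\ell=s+1$. Define $g\in\mathbb R^\ell$ by $g_\ell=1$ and $g_k=\tau\|g_{k+1:\ell}\|$. Each step multiplies the squared norm by $\gamma$, so $\|g\|^2=\gamma^s$. This is the familiar growth mechanism of back substitution; see [5, Ch. 8]. Set $d_\ell=1$ and
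$$H_{k,t}=-\frac{\tau g_t}{\|g_{k+1:\ell}\|},\qquad d_k=\frac{2\kappa}{\kappa+1}\qquad\text{for } k<t\le\ell.$$
This is an $(s,\kappa)$-template, and $Hg=e_\ell$. Hence $g^*H^*DHg=1$, so its spectrum contains a point that is at least $\kappa\gamma^s$. Now apply Theorem 4.2.

For part 2, set $\delta=\tau/\sqrt\gamma$. The hypothesis is equivalent to $s\delta^2>1$. Number the vertices of a complete $s$-ary tree of depth $q$ so that children precede their parents. Let $J_{k,t}=1$ if $t$ is the parent of $k$, and $J_{k,t}=0$ otherwise. Define
$$H=(I-\delta J)^{-1},\qquad D=\frac{2\kappa}{\kappa+1}I.$$
Each column of $H^{-1}$ has at most $s$ off-diagonal nonzeros. Row $k$ of $H$ has the entry $\delta^p$ at the $p$th ancestor of $k$, and $\sum_{p\ge1}\delta^{2p}=\tau^2$. Thus $(H,D)$ is a template. The column of the root has squared norm at least $(s\delta^2)^q$, so the spectrum contains a point that is at most $\kappa(s\delta^2)^{-q}$.

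Append an $m\times m$ identity block to $H$, and append $m$ distinct numbers from $[1,\kappa]$ to $D$. We apply Theorem 4.2 with large $q$ and a small tolerance. It follows that $C^*AC$ has an eigenvalue $\mu_0$ arbitrarily close to zero, and eigenvalues $\mu_1,\dots,\mu_m$ arbitrarily close to fixed distinct positive numbers.

The rest is a standard interpolation argument for conjugate gradients [4]. Let $L_0,\dots,L_m$ be the Lagrange polynomials for these nodes, and set $\sigma=\sum_j|L_j(0)|$. As $\mu_0\to0$, we have $\sigma\to1$. Put $\theta_j=|L_j(0)|/\sigma$, and choose
$$x=C\sum_j\sqrt{\theta_j/\mu_j}\;v_j,$$
where the $v_j$ are corresponding orthonormal eigenvectors of $C^*AC$. Then $\|x\|_A=1$. For some polynomial $p$ of degree at most $m$ with $p(0)=1$, the PCG error satisfies
$$\|\hat x^{(m)}-x\|_A=\Big(\sum_j\theta_jp(\mu_j)^2\Big)^{1/2}\ge\sum_j\theta_j|p(\mu_j)|\ge\frac1\sigma\Big|\sum_jL_j(0)p(\mu_j)\Big|=\frac1\sigma .$$
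This completes the proof. ∎

Theorems 3.1 and 4.3 determine the worst-case largest eigenvalue up to the factor $(1+\beta)^2/\gamma^s$. This factor is at most $2+\pi\sqrt s$, and it tends to $1$ as $\kappa\to\infty$ with $s$ fixed. We do not know whether the $\sqrt s$ is needed, and we have not determined the exact constant in the threshold for the condition number.

For example, take $\kappa=2$, so that $\tau^2=1/8$. Unpreconditioned conjugate gradients converge at a rate below $0.18$ per step. Every factor with at most two neighbors per column has a uniformly bounded condition number. With ten neighbors, the best factor in KL divergence can make almost no progress for any prescribed number of steps.

The small eigenvalues are cheap to repair if a factored preconditioner is not required. Replace $FF^*$ by $FF^*+\eta\operatorname{diag}(B)^{-1}$, with $0<\eta\le1$. This adds at most $\eta n$ to the preconditioned trace and does not decrease the determinant, so the KL divergence rises by at most $\eta n/2$. By Theorem 3.1, the spectrum then lies in $[\eta/\kappa,\ \kappa(1+\beta)^2+\eta\kappa]$ for every $n$.

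## 5. Application: Gaussian processes.

The matrices in section 4 are doubly exponentially large in the size of the template. This section shows that exponential growth already occurs at size $n=e^{O(s)}$, for the nearest neighbor method studied in [9, 15]. A smaller order is impossible, since $\lambda_{\max}(C^*AC)\le\operatorname{tr}(C^*AC)=n$.

Farthest point sampling (FPS) repeatedly selects the point farthest from those already selected. The Vecchia ordering is the reverse of the selection order. The neighbors of a point are the $s$ nearest nonpivots selected before it, or all of them if there are fewer.

**THEOREM 5.1 (Nearest neighbors can be almost maximally harmful).** *Fix a Matérn kernel with smoothness $\nu>1$, a number $\kappa>1$, and $0<\varepsilon<1$. For infinitely many $n$, there are $n$ points in $\mathbb R^{n-1}$, with kernel matrix $K$, and an integer $s=O(\log n)$ with the following property. Run FPS from the first point, and use that point as the only pivot. The CNV factors $C_0$ with no neighbors and $C_s$ with $s$ nearest neighbors satisfy*
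$$\operatorname{cond}(C_0^*KC_0)\le\kappa,\qquad\lambda_{\max}(C_s^*KC_s)\ge n^{1-\varepsilon}.$$

*Proof.* We first construct a residual matrix, and then approximate it with a Matérn residual.

Choose $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)<\kappa$. Choose a power of two $w\ge4$ with $(w-1)^\varepsilon\delta^2>4$. Let $h_0,\dots,h_{w-1}$ be an orthonormal Hadamard basis of $\mathbb R^w$, with entries $\pm w^{-1/2}$ and $h_0$ positive.

Take a complete $(w-1)$-ary tree of depth $\ell$, and attach a block of $w$ indices to each vertex. Let $B$ have identity diagonal blocks. If $v$ is the $a$th child of $u$, set
$$B_{v,u}=B_{u,v}^*=\delta\,h_0h_a^*.$$
All other blocks are zero. Different edges act on mutually orthogonal planes, so the eigenvalues of $B$ are $1$ and $1\pm\delta$. The unit vector $b$ that equals $h_0$ on the root block and vanishes elsewhere satisfies $Bb=b$.

Consider an index $i$ in a leaf block, reached from the root through children $a_1,\dots,a_\ell$. For $0\le k<\ell$, let $P_k$ be the half of its depth-$k$ ancestor block on which $h_{a_{k+1}}$ is positive. Let $q_k$ be the normalized indicator of $P_k$. Set $N_i=\bigcup_kP_k$, which has $s=\ell w/2$ elements. Then
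$$B_{N_i,N_i}=I+\frac\delta2\sum_{k=0}^{\ell-2}\big(q_kq_{k+1}^*+q_{k+1}q_k^*\big),\qquad B_{N_i,i}=\frac\delta{\sqrt{2w}}\,q_{\ell-1}.$$
On the span of the $q_k$, the first matrix is positive definite and tridiagonal with unit diagonal. Its determinant is at most $1$, so the corner entry of its inverse has modulus at least $(\delta/2)^{\ell-1}$. Since $q_0^*b=1/\sqrt2$ and $d_i\le1$, the Vecchia column satisfies
$$|F_{:,i}^*b|\ge\frac{(\delta/2)^\ell}{\sqrt w}.$$
There are $w(w-1)^\ell$ leaf indices, so
$$\frac1{b^*B^{-1}b}\sum_{\text{leaf indices }i}|F_{:,i}^*b|^2\ge\Big(\frac{(w-1)\delta^2}4\Big)^\ell. \tag{5.1}$$

Next we perturb $B$ to fix the ordering and the neighbors. Take a small $\eta\in(0,1/6)$. Add $\eta$ to the entries $(i,j)$ and $(j,i)$ whenever $i$ is a leaf index and $j\in N_i$. Add distinct numbers from $(0,\eta)$ to the diagonal, with larger numbers at smaller depths. The result $B^\eta$ is positive definite for small $\eta$, so it is the Gram matrix of linearly independent vectors $y_i$.

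For $i\ne j$, we have
$$\|y_i-y_j\|^2\ge2-2\delta/w-2\eta>1+\eta>\|y_i\|^2.$$
Hence FPS started at the origin selects the $y_i$ by decreasing norm, and so by increasing depth. For a leaf index $i$, the quantity
$$\|y_i-y_j\|^2-\|y_i\|^2=B^\eta_{j,j}-2B^\eta_{i,j}$$
is less than $1$ for $j\in N_i$ and greater than $1$ for all other $j\neq i$. The $s$ nearest nonpivot neighbors of $y_i$ are therefore exactly $N_i$.

Our points are the origin and the vectors $\alpha y_i$, for small $\alpha>0$. Normalize the kernel to have unit variance. Because $\nu>1$, its radial profile satisfies $\varphi(t)=1-ct^2/2+o(t^2)$ with $c>0$. As $\alpha\to0$, the Nyström residual has entries
$$\varphi(\alpha\|y_i-y_j\|)-\varphi(\alpha\|y_i\|)\,\varphi(\alpha\|y_j\|)=c\alpha^2\big(B^\eta_{i,j}+o(1)\big).$$
Up to a scalar, the residual is thus arbitrarily close to $B$ when we take first $\eta$ and then $\alpha$ small.

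Continuity gives $\operatorname{cond}(C_0^*KC_0)\le\kappa$. By (2.3), (2.4), and (5.1), it also gives
$$\lambda_{\max}(C_s^*KC_s)\ge\frac12\Big(\frac{(w-1)\delta^2}4\Big)^\ell.$$
Finally, $(w-1)^\ell\le n\le2w(w-1)^\ell$, so $s=O(\log n)$. By the choice of $w$, the lower bound exceeds $n^{1-\varepsilon}$ for all large $\ell$. ∎

Theorem 5.1 also bears on the Frobenius residual $\|I-C^*KC\|_{\rm F}$. It is at most $(\kappa-1)\sqrt n$ for $C_0$ and at least $n^{1-\varepsilon}-1$ for $C_s$, although $C_0$ is feasible for the larger pattern. The Frobenius optimality statement in [9, (2.8)] therefore does not hold in that form. KL optimality is unaffected.

These are worst-case results, and the points in Theorem 5.1 lie in high dimension. They do not conflict with the fixed-dimension guarantees of [13], and they do not predict the size of the effect for the uniformly sampled points in [9].

## REFERENCES

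[1] F. Brarda, T. Xu, V. Kalantzis, R. P. Li, and Y. Xi, *Factored sparse approximate inverse preconditioning via spectral optimization*, 2026, arXiv:2606.22742.

[2] H. C. Elman, *A stability analysis of incomplete LU factorizations*, Mathematics of Computation, 47 (1986), pp. 191–217.

[3] Y. Genin and Y. Kamp, *Counterexample in the least-squares inverse stabilisation of 2D recursive filters*, Electronics Letters, 11 (1975), pp. 330–331.

[4] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numerische Mathematik, 33 (1979), pp. 181–193.

[5] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[6] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[7] S. Huan, J. Guinness, M. Katzfuss, H. Owhadi, and F. Schäfer, *Sparse inverse Cholesky factorization of dense kernel matrices by greedy conditional selection*, 2023, arXiv:2307.11648.

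[8] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, *Fast and near-optimal diagonal preconditioning*, 2020, arXiv:2008.01722.

[9] E. Kaminetz, *Everything is Vecchia: Unifying column Nyström and sparse Vecchia approximations*, thesis, University of California San Diego, 2025.

[10] E. Kaminetz and R. J. Webber, *Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations*, 2026, arXiv:2603.05709.

[11] I. E. Kaporin, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numerical Linear Algebra with Applications, 1 (1994), pp. 179–210.

[12] L. Yu. Kolotilina and A. Yu. Yeremin, *Factorized sparse approximate inverse preconditionings I. Theory*, SIAM Journal on Matrix Analysis and Applications, 14 (1993), pp. 45–58.

[13] F. Schäfer, M. Katzfuss, and H. Owhadi, *Sparse Cholesky factorization by Kullback–Leibler minimization*, SIAM Journal on Scientific Computing, 43 (2021), pp. A2019–A2046.

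[14] A. V. Vecchia, *Estimation and model identification for continuous spatial processes*, Journal of the Royal Statistical Society Series B, 50 (1988), pp. 297–312.

[15] S. Zhao, T. Xu, H. Huang, E. Chow, and Y. Xi, *An adaptive factorized Nyström preconditioner for regularized kernel matrices*, SIAM Journal on Scientific Computing, 46 (2024), pp. A2351–A2376.
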